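# Exact Annealing and a Nearly Linear-Time Sampler for the Ising Model on the Square Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to sample exactly from the zero-field ferromagnetic Ising model on the $L\times L$ torus, at any temperature including the critical one, in $O(n\log^2 n)$ expected real-arithmetic operations, where $n=L^2$. The algorithm never waits for a Markov chain to mix. It cools a random-cluster configuration by flipping single edges, at rates that keep the configuration exactly in equilibrium at every instant. One execution therefore supplies exact samples at all temperatures. The rates come from an explicit formula, valid on every plane graph, for a probability current that carries the Ising random-cluster measure from one temperature to the next. We also treat simple lattice polygons of perimeter $N$, with free boundary at or above the critical temperature, or plus boundary at or below it. There each sample costs $O(N^2\log^4N)$ expected operations after a polynomial-time precomputation.

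## 1. Introduction

The two-dimensional Ising model at its critical temperature is a standard test for sampling algorithms. Correlations extend across the whole system, and local Markov chains slow down. Propp and Wilson [14] illustrated coupling from the past with an exact critical sample on a $4200\times4200$ torus, obtained through the random-cluster model. They stressed two aims: avoiding critical slowing down, and producing *omnithermal* samples, which cover all temperatures at once. Their output is provably exact, but their evidence for speed at the critical point was experimental.

Rigorous polynomial bounds came later. Lubetzky and Sly [11] proved polynomial mixing for the critical spin dynamics on the square lattice. Guo and Jerrum [6] proved it for the Ising random-cluster dynamics on every graph, and Feng, Guo and Zhang [4] recently gave an $\widetilde O(n^2)$-time sampler for zero-field ferromagnets. In two dimensions, nested dissection of a determinant gives exact samples on $n$ sites in $O(n^{3/2})$ arithmetic operations [22], [19]. For planar matchings the exponent can be lowered to half the exponent of matrix multiplication [13]. We know of no earlier sampler for the critical model, exact or approximate, with a proven running time of $n^{1+o(1)}$.

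Our approach is to start at infinite temperature and cool the system. Ordinary annealing lags behind equilibrium and must pause to catch up. We find flip rates for which there is no lag. At distance $\delta$ from the critical point, each edge must be examined at rate $O(1/\delta)$ per unit change of temperature. The integral of this rate is only logarithmic, and each examination takes logarithmic time.

In section 2 we derive the probability current behind these rates. In section 3 we turn it into an annealing process on plane graphs and on the square torus. Section 4 bounds the running time. Our main result, Theorem 10, is that an exact omnithermal sample on the $L\times L$ torus costs $O(n\log^2n)$ expected operations. Theorem 12 treats regions with boundary. It gives a nearly linear cost per sample in squares and discs, but it needs a polynomial-time precomputation and covers, for each of its two boundary conditions, only the critical point and one side of it.

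All these results concern equal couplings, zero field and two dimensions. They say nothing about the speed of the heat bath itself. Our omnithermal samples, unlike those of [14], need not be monotone in the temperature. We charge unit cost for real arithmetic (including $\exp$, $\log$, comparison and integer part), for a memory access, and for a uniform random real. We do not analyze bit complexity.

## 2. General Theory

### 2.1. Annealing along a current

Let $G$ be a graph with $n$ vertices, none isolated, and $m$ edges. A configuration $\omega\in\{0,1\}^E$ is identified with its set of open edges. Let $\mathcal C(\omega)$ be its number of clusters. The Ising random-cluster measure is
$$\phi_p(\omega)\propto p^{|\omega|}(1-p)^{m-|\omega|}\,2^{\mathcal C(\omega)}.$$
Giving each cluster an independent fair spin produces the Ising model at inverse temperature $\beta$, where $p=1-\exp(-2\beta)$ [5].

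We use $t=\tanh\beta=p/(2-p)$ as the time parameter. Put $B_t(\omega)=t^{|\omega|}(1-t)^{m-|\omega|}$, and let $B_t^e(\omega)$ be the same product with the factor for the edge $e$ omitted. Then
$$\phi_p(\omega)\propto B_t(\omega)\,2^{\mathcal C(\omega)+|\omega|-n}.\tag{1}$$
The critical point of the square lattice is $t_c=\sqrt2-1$. When an edge $e$ is understood, $\omega^0$ and $\omega^1$ denote $\omega$ with $e$ closed and open.

**Lemma 1** *Let $\mu_t$, $0\le t\le t_*$, be a continuously differentiable family of distributions. Suppose that the bounded measurable rates $r_t(e,\omega)\ge0$ satisfy*
$$\frac{d}{dt}\mu_t(\omega)=\sum_e(2\omega_e-1)\big[\mu_t(\omega^0)r_t(e,\omega^0)-\mu_t(\omega^1)r_t(e,\omega^1)\big].$$
*Then the process that starts from $\mu_0$ and flips $e$ at rate $r_t(e,\omega)$ has law $\mu_t$ at every time $t\le t_*$.*

**Proof:** The display is the forward equation of the process. It is a finite linear system with bounded coefficients, so its solution is unique. □

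The bracketed quantity is the *current* from $\omega^0$ to $\omega^1$. Currents solving this equation always exist. The difficulty is to find one that is small and can be simulated quickly.

### 2.2. Loops and their signs

From now on $G$ is drawn with straight, non-crossing edges in the plane or on a flat torus. A *dart* is an edge with a direction, and $\bar a$ is the reverse of the dart $a$. Each dart has an angle in $[0,2\pi)$. We regard the $2m$ darts as an orthonormal basis of a real vector space.

Fix a sign $\chi(e)=\pm1$ for each edge. We call this choice a *system*. Define two signed permutation matrices.

- $\rho a$ is the next dart counterclockwise around the tail of $a$. It carries a minus sign when $a$ has the largest angle at that vertex.
- For a dart $a$ of the edge $e$, put $Ja=\chi(e)\bar a$ if the angle of $a$ is at least $\pi$, and $Ja=-\chi(e)\bar a$ otherwise.

Note that $J^2=-I$. Let $R_\omega$ act as $J$ on the darts of open edges and as $I$ on the others. Put
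$$R_t=(I+tJ)(I-tJ)^{-1},\qquad U_\omega=\rho R_\omega,\qquad U_t=\rho R_t .$$
All these matrices are orthogonal.

The cycles of the signed permutation $U_\omega$ are the *loops* of $\omega$. They trace the boundary components of a thin neighborhood of the spanning subgraph $\omega$. Let $\ell(\omega)$ be their number, and put
$$\Lambda(\omega)=2^{(\ell(\omega)+|\omega|-n)/2}.$$
Flipping an edge splits one loop or merges two, so $\Lambda(\omega^1)/\Lambda(\omega^0)\in\{1,2\}$.

The *sign* of a loop, or of an arc of a loop, is the product of the entries of $U_\omega$ along it. A loop of sign $+1$ is called *neutral*. A neutral loop supports a vector fixed by $U_\omega$ with entries $\pm1$. This *fixed vector* is unique up to sign.

To organize the signs we use the real Clifford algebra generated by the darts, with $a^2=1$ and $ab=-ba$ for $a\ne b$. Products of distinct darts form a basis, graded by degree. Write $\langle g\rangle$ for the constant term of $g$. We have $\langle gh\rangle=\langle hg\rangle$. Since the number of generators is even, the center is $\mathbb R$.

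For orthonormal vectors $x_1,\dots,x_d$, put
$$h=h(x_1,\dots,x_d)=(1+x_1x_2)(1+x_2x_3)\cdots(1+x_{d-1}x_d).$$
Conjugation by $1+x_ix_{i+1}$ sends $x_i$ to $-x_{i+1}$ and $x_{i+1}$ to $x_i$. Hence
$$hx_i=-x_{i+1}h\quad(i<d),\qquad hx_d=x_1h,\tag{2}$$
and $h$ commutes with every vector orthogonal to all the $x_i$. Also $\langle h\rangle=1$, and the part of $x_1h$ of degree one is $x_1+\dots+x_d$.

For an edge $e$, put $\epsilon_e=(Ja)a$, where $a$ is either dart of $e$. The $\epsilon_e$ commute with one another, and $\epsilon_e^2=-1$. If $x$ lies in the span of the two darts of $e$, then
$$\epsilon_ex=Jx=-x\epsilon_e.\tag{3}$$
Let $g_\emptyset$ be the product over all vertices of $h(a_1,\dots,a_d)$, where $a_1,\dots,a_d$ are the darts leaving the vertex in order of angle. Define
$$g_\omega=g_\emptyset\prod_{e\in\omega}(1+\epsilon_e),\qquad g_t=g_\emptyset\prod_e(1+t\epsilon_e)=\sum_\omega B_t(\omega)g_\omega .$$
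By (2) and (3), every vector $x$ satisfies
$$g_\omega x=-(U_\omega x)g_\omega,\qquad g_tx=-(U_tx)g_t.\tag{4}$$
Finally, put
$$w(\omega)=\langle g_\omega\rangle,\qquad M_\omega(a,b)=\langle g_\omega ab\rangle,\qquad Z_t=\langle g_t\rangle=\sum_\omega B_t(\omega)w(\omega).$$

**Lemma 2** *We have $(I-U_\omega)M_\omega=2w(\omega)I$. If $Z_t\ne0$, then $I-U_t$ is invertible.*

**Proof:** Drop the subscript $\omega$. By (4) and cyclicity,
$$\langle gxy\rangle=-\langle g\,y\,(Ux)\rangle=\langle g\,(Ux)\,y\rangle-2\langle g\rangle\,(Ux)\cdot y .$$
Replacing $x$ by $U^{-1}x$ gives $x^{\mathsf T}UMy=x^{\mathsf T}My-2\langle g\rangle x^{\mathsf T}y$, which is the first claim. The same computation for $g_t$ gives the second. □

**Lemma 3** *The number $r$ of neutral loops is even. The part of $g_\omega/\Lambda(\omega)$ of lowest degree is*
$$\Omega(\omega)=\pm v_1v_2\cdots v_r,$$
*where the $v_i$ are the fixed vectors of the neutral loops.*

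**Proof:** On the span of a loop, the determinant of $-U_\omega$ is minus the sign of the loop. Since $\det(-\rho)=\det R_\omega=1$, the number $r$ is even.

List each loop $\Gamma$ as signed darts $x_1,\dots,x_d$ with $U_\omega x_i=x_{i+1}$ for $i<d$. Put $f_\Gamma=x_1h(x_1,\dots,x_d)$ if $\Gamma$ is neutral, and $f_\Gamma=h(x_1,\dots,x_d)$ otherwise. We apply (2). In the neutral case, $f_\Gamma x=(U_\omega x)f_\Gamma$ for $x$ on $\Gamma$, and $f_\Gamma$ anticommutes with all other darts. In the other case, $f_\Gamma x=-(U_\omega x)f_\Gamma$ for $x$ on $\Gamma$, and $f_\Gamma$ commutes with all other darts.

Since $r$ is even, $\prod_\Gamma f_\Gamma$ satisfies the same relation (4) as $g_\omega$. Both are invertible, so they differ by a real factor. To find its size, multiply each element by its reversal, obtained by writing every product backwards. A factor $1+xy$ contributes $2$, and a unit vector contributes $1$. The results are $2^{2m-n+|\omega|}$ for $g_\omega$ and $2^{2m-\ell(\omega)}$ for $\prod f_\Gamma$. Thus
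$$g_\omega=\pm\Lambda(\omega)\prod_\Gamma f_\Gamma .\tag{5}$$
The lowest part of $f_\Gamma$ is a fixed vector if $\Gamma$ is neutral, and is $1$ otherwise. □

These two lemmas describe $w$ and $M$ completely.

- If $r=0$, then $w=\Lambda\Omega$ with $\Omega=\pm1$. On a loop of length $d$ we have $U_\omega^d=-I$, so $2(I-U_\omega)^{-1}=I+U_\omega+\dots+U_\omega^{d-1}$ there. Hence $M_\omega(a,b)$ is $w$ times the sign of the arc from $b$ to $a$ when these darts share a loop, and is zero otherwise.
- If $r=2$, then $w=0$ and $M_\omega(a,b)=\Lambda\langle\Omega ab\rangle$. Here $\langle v_1v_2ab\rangle=v_2(a)v_1(b)-v_1(a)v_2(b)$.
- If $r\ge4$, then $w=0$ and $M_\omega=0$.

In all cases $M_\omega(a,b)/\Lambda(\omega)\in\{0,\pm1\}$. The next lemma lets us follow $\Omega$ through a flip.

**Lemma 4** *Suppose that in $\omega$ the darts $a,\bar a$ of $e$ lie on different loops $\Gamma_1,\Gamma_2$. Let $\omega'$ be the result of flipping $e$. Put $\sigma=1$ if the flip opens $e$, and $\sigma=-1$ if it closes $e$.*

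1. *If neither loop is neutral, then the merged loop is not neutral, and $\Omega(\omega')=\Omega(\omega)$.*
2. *If only $\Gamma_1$ is neutral, then the merged loop is neutral. We obtain $\Omega(\omega')$ by replacing the fixed vector of $\Gamma_1$ with the fixed vector of the merged loop that has the same entry at $a$.*
3. *If both are neutral, then the merged loop is not neutral. If $\Omega(\omega)=\Omega_0v_1v_2$, with $v_i$ the fixed vector of $\Gamma_i$, then $\Omega(\omega')=\sigma\langle v_1v_2\epsilon_e\rangle\,\Omega_0$.*

**Proof:** The two nonzero entries of $J$ on $e$ have opposite signs. So the sign of the merged loop $\Gamma$ is minus the product of the signs of $\Gamma_1$ and $\Gamma_2$.

The element $g_{\omega'}$ is a positive multiple of $g_\omega(1+\sigma\epsilon_e)$. By (5), $f_{\Gamma_1}f_{\Gamma_2}(1+\sigma\epsilon_e)$ is therefore a real multiple of $f_\Gamma$, and one coefficient determines the multiple. Note that $\epsilon_e$ contains one dart from each $\Gamma_i$, and that $f_{\Gamma_i}$ is odd exactly when $\Gamma_i$ is neutral. In case 1 the constant term is $1$. In case 2 the coefficient of $a$ is its coefficient in $f_{\Gamma_1}$. In case 3 the constant term is $\sigma\langle v_1v_2\epsilon_e\rangle$. □

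### 2.3. An explicit current

Suppose that $Z_t\neq0$, and define the deterministic matrices
$$K_t=(I-U_t)^{-1},\qquad Q_t=-\frac{1}{1+t^2}\,JK_t\,\rho J(I-tJ)^{-1}.$$

**Theorem 5** *For every configuration $\omega$,*
$$\frac{d}{dt}\,\frac{B_t(\omega)w(\omega)}{Z_t}=\frac1{Z_t}\sum_e(2\omega_e-1)\,B_t^e(\omega)\,F_t(e,\omega),$$
*where*
$$F_t(e,\omega)=\frac{2t\,w(\omega^0)+(1-t)\,w(\omega^1)}{1+t^2}+t(1-t)\sum_{a\in e}\sum_bM_{\omega^0}(a,b)\,Q_t(b,a).\tag{6}$$
*Here $a$ ranges over the two darts of $e$, and $b$ over all darts.*

**Proof:** Put $y_e(\omega)=\langle g_\omega\epsilon_e\rangle$, and abbreviate $w(\omega^i)$ to $w^i$. From $g_{\omega^1}=g_{\omega^0}(1+\epsilon_e)$ we get $y_e(\omega^0)=w^1-w^0$ and $y_e(\omega^1)=w^1-2w^0$. Substitution shows that, for either value of $\omega_e$,
$$(2\omega_e-1)B_t^e\,w=B_t\,\frac{tw+y_e}{1+t^2}+(2\omega_e-1)B_t^e\,\frac{2tw^0+(1-t)w^1}{1+t^2}.\tag{7}$$
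Summed over $e$, the left side is $\frac{d}{dt}(B_tw)$. The last term gives the first half of (6). It remains to deal with $\sum_ey_e$.

Since $a(Ja)=-\epsilon_e$ for both darts $a$ of $e$, we have $\sum_ey_e=-\frac12\operatorname{tr}(JM_\omega)$. By Lemma 2,
$$M_\omega=2wK_t+K_t\,\rho\,(R_\omega-R_t)M_\omega.\tag{8}$$
Let $\Pi_e$ project onto the darts of $e$. It commutes with $J$. By (3), $\Pi_eM_{\omega^1}=(I-J)\Pi_eM_{\omega^0}$. Using $J^2=-I$, we find
$$t\,(J-R_t)(I-J)=2t(1-t)\,J(I-tJ)^{-1}=-(1-t)(I-R_t).$$
Therefore, for either value of $\omega_e$,
$$B_t\,\Pi_e(R_\omega-R_t)M_\omega=(2\omega_e-1)B_t^e\cdot2t(1-t)\,J(I-tJ)^{-1}\Pi_eM_{\omega^0}.\tag{9}$$
Sum (9) over $e$, insert the result in (8), and take the trace against $J$. This gives
$$\frac{B_t\sum_ey_e}{1+t^2}=-\frac{\operatorname{tr}(JK_t)}{1+t^2}\,B_tw+t(1-t)\sum_e(2\omega_e-1)B_t^e\operatorname{tr}(Q_t\Pi_eM_{\omega^0}).$$
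Combining this with (7), we obtain
$$\frac{d}{dt}(B_tw)=\kappa_tB_tw+\sum_e(2\omega_e-1)B_t^eF_t(e,\omega),$$
where $\kappa_t$ does not depend on $\omega$. Now sum over $\omega$. The last terms cancel in pairs, because $B_t^eF_t(e,\omega)$ does not depend on $\omega_e$. Hence $\kappa_t=Z_t'/Z_t$, and the theorem follows. □

As a check, let $G$ be a single edge. Then $\rho=-I$, $w\equiv1$, $M_\emptyset=I$ and $Q_t=-I/(2+2t^2)$. Formula (6) gives $F_t=1$, as it must, since the edge is open with probability $t$.

Several ingredients here are classical. The use of spinors goes back to Kaufman [8]. The matrix $U_t$ is the network form [12] of the Kac–Ward matrix [7]; see [2] for the relations among these formalisms. The matrix $M_\omega$ is a real version of the fermionic observable of Smirnov [16] (see also [15]), and (9) is the edge-flip cancellation behind its discrete holomorphicity. That cancellation is normally summed over configurations to obtain a linear equation for an expectation. We keep the cancelling terms and read them as a current. Adding a drift to remove the lag of an annealing process is the idea of escorted simulation, due to Vaikuntanathan and Jarzynski [20], where the exact drift is usually unavailable.

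## 3. The Plane and the Torus

### 3.1. The weights

In the plane we use the single system $\chi\equiv1$. On the torus $(\mathbb Z/L\mathbb Z)^2$, with $L\ge3$, we use two systems. In system $j\in\{1,2\}$, the sign $\chi(e)$ is $-1$ exactly when the $j$th coordinates of the ends of $e$ are $L-1$ and $0$. Let $\nu(\omega)$ be the number of systems in which $\omega$ has no neutral loop.

We recall the topology of loops on the torus [3]. The homology classes of closed open walks form a subgroup of $\mathbb Z^2$, whose rank we call the rank of $\omega$. If the rank is $0$ or $2$, every loop is contractible. If it is $1$, the subgroup is generated by a vector $z=(z_1,z_2)$ with coprime entries. In that case there are non-contractible loops, and each has class $\pm z$.

Put $\gamma(\omega)=1$ in rank $2$, and $\gamma(\omega)=0$ in the other ranks and in the plane. Euler's formula for the thin neighborhood of $\omega$ reads $n-|\omega|=2\mathcal C-2\gamma-\ell$. Thus
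$$\Lambda(\omega)=2^{\mathcal C(\omega)+|\omega|-n-\gamma(\omega)}.\tag{10}$$

**Lemma 6** *In each of these systems, $w(\omega)=\Lambda(\omega)$ if there is no neutral loop, and $w(\omega)=0$ otherwise. In the plane there are no neutral loops. On the torus, system $j$ has a neutral loop exactly when the rank is $1$ and $z_j$ is even.*

**Proof:** Follow the angle of the current dart around a loop, letting $\rho$ increase it to the angle of the next dart and letting $J$ decrease it by $\pi$. Apart from $\chi$, a minus sign occurs each time the angle passes a multiple of $2\pi$. The total change is the total turning of the loop. For a simple closed curve this is $\pm2\pi$ if the curve is contractible, and $0$ otherwise. So contractible loops have sign $-1$, and a loop of class $\pm z$ has sign $(-1)^{z_j}$ in system $j$.

It remains to show that $\Omega=+1$ when there is no neutral loop. This holds for the empty configuration. By Lemma 4(1), it suffices to reach the empty configuration by flips that never create a neutral loop. In the plane, or in rank $0$ or $1$, close the edges one at a time. In rank $2$, first open all edges. Then close them, saving for last a straight cycle in the $j$th direction. □

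Define
$$\mu_t(\omega)\propto B_t(\omega)\,\Lambda(\omega)\,\nu(\omega).$$
In the plane, (1) and (10) show that $\mu_t=\phi_p$. On the torus, $z_1$ and $z_2$ cannot both be even, so $\nu\in\{1,2\}$. Moreover $\nu=2$ in rank $2$. Hence
$$\phi_p(\omega)\propto\mu_t(\omega)\,\frac{2^{\gamma(\omega)}}{\nu(\omega)},\qquad \frac{2^{\gamma}}{\nu}\in\Big\{\frac12,1\Big\}.\tag{11}$$

By Lemma 6, $Z_t>0$ in each system for $0\le t<1$. On the square torus, reflection in the diagonal exchanges the two weight functions $w$, so the two systems have the same $Z_t$. Therefore $\mu_t$ is the average, over the systems, of the distributions $B_tw/Z_t$. Its current is the average of the currents in Theorem 5.

### 3.2. The annealing process

We never evaluate the long sum in (6). Each of its terms is treated as a separate current, and the terms are sampled.

A *sampler of mass $H$* for a matrix $Q$ returns random darts $\mathbf a,\mathbf b$ and a number $\xi\in[-1,1]$ such that
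$$H\cdot\mathrm E[\,\xi;\ \mathbf a=a,\ \mathbf b=b\,]=Q(b,a)\quad\text{for all }a,b.$$
Fix $t_*\le1/2$. Suppose that for each system and each $t\le t_*$ we have a sampler for $Q_t$, with mass $H_t$ bounded on $[0,t_*]$. The following procedure is driven by independent Poisson clocks.

> $\omega\leftarrow\emptyset$
>
> **as** $t$ increases from $0$ to $t_*$:
>
> **at rate** $6m$ (plain move):
> - choose an edge $e$ uniformly
> - if $e$ is closed, open it with probability
> $$\frac{2t\,\Lambda(\omega^0)\nu(\omega^0)+(1-t)\,\Lambda(\omega^1)\nu(\omega^1)}{6(1+t^2)(1-t)\,\Lambda(\omega^0)\nu(\omega^0)}$$
>
> **for each system, at rate** $H_t$ (loop move):
> - draw $(a,b,\xi)$ from the sampler for $Q_t$, and let $e$ be the edge of $a$
> - $Y\leftarrow\xi\,M_{\omega^0}(a,b)/\Lambda(\omega^0)$
> - if $e$ is closed and $Y>0$, open it with probability $tY/\nu(\omega^0)$
> - if $e$ is open and $Y<0$, close it with probability $(1-t)|Y|\,\Lambda(\omega^0)\big/\big(\Lambda(\omega^1)\nu(\omega^1)\big)$

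All these probabilities lie in $[0,1]$, since $|Y|\le1$ and since $\nu$ and $\Lambda(\omega^1)/\Lambda(\omega^0)$ lie in $\{1,2\}$.

**Theorem 7** *On a plane graph or a square torus, the state of this process has law exactly $\mu_t$ at every time $t\le t_*$.*

**Proof:** Write $\mu_t=B_t\Lambda\nu/\mathcal Z_t$, where $\mathcal Z_t$ is $Z_t$ times the number of systems. By Lemma 6, the sum of $w$ over the systems is $\Lambda\nu$. So plain moves contribute a current from $\omega^0$ to $\omega^1$ equal to $B_t^e/\mathcal Z_t$ times the first term of (6), summed over the systems.

The loop moves of one system contribute the net current
$$\frac{B_t^e\,t(1-t)\,\Lambda(\omega^0)}{\mathcal Z_t}\,H_t\,\mathrm E[\,Y_+-Y_-;\ \mathbf a\in e\,].$$
By the definition of a sampler, this is $B_t^e/\mathcal Z_t$ times the second term of (6). Now apply Theorem 5 and Lemma 1. □

### 3.3. Keeping track of the loops

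Sweeny [17] already used loops to answer planar connectivity queries quickly. We need their signs as well.

**Lemma 8** *After $O(m\log m)$ operations of initialization, each move takes $O(\log m)$ operations, apart from the call to the sampler.*

**Proof:** Store each loop as a sequence of darts in a balanced tree supporting splitting and concatenation [18]. Each dart stores, for each system, the sign of its outgoing step. Each node stores the size of its subtree and the products of these signs. In $O(\log m)$ operations we can then test whether two darts share a loop, and find the sign of any arc or loop. A flip changes the outgoing steps of only two darts, so it needs a bounded number of splits and concatenations.

For each system, represent $\Omega=\pm v_1\cdots v_r$ by its overall sign and an array of marked darts, one on each neutral loop. We normalize $v_i$ to equal $1$ at its mark. The tree of each neutral loop points to its array entry. Moving a mark along its loop multiplies the overall sign by the sign of the arc. Exchanging two array entries multiplies it by $-1$.

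With a bounded number of these operations, Lemma 4 updates $\Omega$ when two loops merge. Read backwards, it does so when a loop splits. The formulas following Lemma 3 then give $M_\omega(a,b)/\Lambda(\omega)$, and $\nu$ is the number of empty arrays. Quantities belonging to the other state of $e$ are found by flipping $e$ and flipping it back. □

## 4. Running Time

### 4.1. Sampling the matrix on the torus

On the square lattice, $K_t$ is essentially the gradient of the Green function of a killed random walk. A relation of this kind for the off-critical fermionic observable was found by Beffara and Duminil-Copin [1]. We derive the form we need.

Put
$$c=\frac{1-t^2}{1+t^2},\qquad s=\frac{2t}{1+t^2},\qquad\lambda=2cs,\qquad\delta=c^2-s^2,$$
so that $R_t=cI+sJ$. For $0\le t<t_c$ we have
$$\delta=\cos(4\arctan t)\ge t_c-t,\qquad \lambda=\sqrt{1-\delta^2}\le\exp(-\delta^2/2).$$

Let $d_k$ be the unit vector of angle $k\pi/2$. For $z\in\mathbb Z^2$, let $T^z$ translate a dart by $z$ and multiply it by the product of $\chi$ along a lattice path with that displacement. The choice of path is immaterial. We have $T^{z+z'}=T^zT^{z'}$, and $T^z$ depends only on $z$ modulo $2L$. Put $P=\frac14\sum_{k=0}^3T^{d_k}$.

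Let $S$ act on darts of direction $d_k$ as $T^{d_k}$. Then $S'=\rho^{-1}S\rho$ acts on them as $T^{d_{k+1}}$. We have $\rho^4=-I$ and $J=\rho^{-2}S$. So $U_t=c\rho+s\rho^{-1}S$, and
$$U_t^2=\rho^2\big(c^2I-s^2S'^{-1}S\big)+cs\,(S+S').$$
Conjugation by $\rho^2$ inverts $S$ and $S'$, so the first term is antisymmetric. Consequently
$$U_t^2+U_t^{-2}=2\lambda P.\tag{12}$$
It follows that $(I-U_t^2)(I-U_t^{-2})=2(I-\lambda P)$. With $A=\frac12(U_t^2-U_t^{-2})$, this gives
$$K_t=\tfrac12(I+U_t)\big[I+A(I-\lambda P)^{-1}\big].\tag{13}$$
On darts of direction $d_k$, the matrix $A$ acts as
$$\delta\rho^2+s^2\rho^2\big(I-T^{d_k-d_{k+1}}\big)+\frac{cs}2\big(T^{d_k}+T^{d_{k+1}}\big)\big(I-T^{-d_k-d_{k+1}}\big).\tag{14}$$
The walk in (13) survives for about $\delta^{-2}$ steps. But each term of (14) contains either a factor $\delta$ or a difference, and this saves one power of $\delta$.

**Lemma 9** *For $0\le t<t_c$, the matrix $Q_t$ has a sampler of mass $Cn/(t_c-t)$, where $C$ is an absolute constant. A call uses $O(i+1)$ operations and tables numbered $0,\dots,i$, where the random index $i$ satisfies*
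$$\mathrm{Prob}\big[i>2\log_2(1/\delta)+j\big]=O(2^{-j/2}).$$
*The tables do not depend on $t$, and each is built from its predecessor in $O(n)$ operations.*

**Proof:** Say that a matrix $W$ has a *column estimator of size $H$* if, given a dart $a$, we can produce a random dart $b$ and a number $\xi$ with $|\xi|\le H$ and $\mathrm E[\xi b]=Wa$. Signed permutations have estimators of size $1$. Sizes multiply under products, by composing independent estimators. They add under sums, by choosing a summand with probability proportional to its size. A column estimator of size $H$ gives a sampler of mass $4nH$, by choosing $a$ uniformly.

We have $(I-tJ)^{-1}=(I+tJ)/(1+t^2)$. So by (13) and (14), it suffices to find column estimators of size $O(1/\delta)$ for
$$\delta\sum_{k\ge1}\lambda^kP^k\qquad\text{and}\qquad(I-T^u)\sum_{k\ge1}\lambda^kP^k,\quad u=(\pm1,\pm1).\tag{15}$$
The terms with $k=0$ have size at most $2$.

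Now $P^k=\mathrm E\,T^z$, where $z$ is the position of simple random walk on $\mathbb Z^2$ after $k$ steps. The coordinates $z_1+z_2$ and $z_1-z_2$ are independent one-dimensional simple random walks. Their values modulo $4L$ determine $T^z$. Let $\beta_i$ be the law, modulo $4L$, of a one-dimensional walk after $2^i$ steps. Then $\beta_{i+1}=\beta_i*\beta_i$ is computed in $O(L^2)$ operations.

Table $i$ contains $\beta_i$ and the differences $\beta_i-\beta_i(\cdot\pm2)$. It also contains alias tables [21] for drawing from their normalized absolute values in constant time. This gives an estimator of size $1$ for $P^{2^i}$. Translation by $u$ shifts one rotated coordinate by $\pm2$ and fixes the other. By unimodality of the binomial distribution, each difference has $\ell^1$ norm at most twice the largest binomial probability, hence at most $2\cdot2^{-i/2}$. So $(I-T^u)P^{2^i}$ has an estimator of size $2\cdot2^{-i/2}$.

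For $2^i\le k<2^{i+1}$, compose these estimators according to the binary expansion of $k$. In $O(i+1)$ operations we estimate $P^k$ with size $1$, and $(I-T^u)P^k$ with size $2\cdot2^{-i/2}$.

Put $i_0=\lfloor2\log_2(1/\delta)\rfloor$. Choose $i\ge0$ with probability $\pi_i\propto2^{-|i-i_0|/2}$, and choose $k$ uniformly in $[2^i,2^{i+1})$. Estimate the $k$th term of (15), and multiply by $2^i/\pi_i$. The result is unbiased. Writing $y=2^i\delta^2$, its size for either sum is at most a constant times
$$\frac1\delta\,\exp(-y/2)\,\max(y,y^{1/2})\,\max(y^{1/2},y^{-1/2}).$$
This is $O(1/\delta)$ uniformly in $y>0$. Finally, $\delta\ge t_c-t$, and the mass of a sampler can be increased by scaling $\xi$ down. □

### 4.2. All temperatures on the torus

**Theorem 10** *Let $L\ge3$ and $n=L^2$. In $O(n\log^2n)$ expected operations one can produce a record of a random family $(\omega_p)_{0\le p\le1}$ of configurations on the $L\times L$ torus, such that $\omega_p$ has law exactly $\phi_p$ for every $p$. For any given $p$, the configuration $\omega_p$ can be read from the record in $O(n\log n)$ expected operations.*

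*In particular, the zero-field ferromagnetic Ising model on this torus can be sampled exactly in $O(n\log^2n)$ expected operations, uniformly in the temperature.*

**Proof:** Use the parameter $x=\sqrt2\,t/(1-t)$, for which the critical point is $x=1$. Then
$$\mu_t(\omega)\propto x^{|\omega|}\,2^{\ell(\omega)/2}\,\nu(\omega).$$
The dual configuration of $\omega$ has $m-|\omega|$ open edges and the same loops as $\omega$. The dual torus is a translate of the original. So duality carries this distribution at $x$ to the same distribution at $1/x$.

Let $t_*$ correspond to $x_*=\exp(-1/m)$. Then $t_c-t_*$ is of order $1/n$. A *run* is one execution of the process of section 3.2 on $[0,t_*]$, with its flips recorded. By Lemma 9, the expected number of moves in a run is
$$\int_0^{t_*}\Big(6m+\frac{2Cn}{t_c-t}\Big)\,dt=O(n\log n).$$
The times of loop moves are easy to generate, since they form a homogeneous Poisson process in the variable $-\log(t_c-t)$. By Lemmas 8 and 9, each move costs $O(\log n)$ in expectation. A union bound in Lemma 9 shows that the largest table index used has expectation $O(\log n)$, so building the tables on demand costs $O(n\log n)$. A run therefore costs $O(n\log^2n)$.

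For every $x$, a run supplies a *candidate* configuration and a *score*.

- For $x\le x_*$, the candidate is the state at the corresponding time, and the score is $1$.
- For $x_*<x\le1$, the candidate is the final state $\omega$, and the score is $(x/x_*)^{|\omega|-m}$.
- For $1<x\le\infty$, take the candidate and score for $1/x$, and dualize the candidate.

By Theorem 7 and duality, the law of the candidate weighted by its score is proportional to $\mu_t$. Multiply the score by the value of $2^\gamma/\nu$ on the candidate. By (11), the weighted law is now proportional to $\phi_p$. Every final score lies between $\frac12\exp(-1)$ and $1$, and so exceeds $1/6$.

Make independent runs, each with an independent uniform label in $[0,1]$. Stop after the first run whose label is at most $1/6$. For each $p$, let $\omega_p$ be the candidate of the first run whose label is at most its score. The last run qualifies for every $p$, so $\omega_p$ is always defined. For fixed $p$ this is ordinary rejection sampling, and so $\omega_p$ has law $\phi_p$.

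The expected number of runs is six. To read $\omega_p$, replay the recorded flips and compute $\gamma$ and $\nu$ by tracing clusters and loops. Assigning spins to the clusters takes $O(n)$ further operations. □

### 4.3. Regions with boundary

Let $G$ consist of the vertices and edges of $\mathbb Z^2$ on or inside a simple closed lattice curve of length $N$. Then $N\le n\le N^2$. We no longer have a convenient formula for $K_t$, but we can bound its entries and tabulate it. Write $\|W\|$ for the operator norm of a matrix $W$, and $|W|_1$ for the sum of the absolute values of all its entries.

**Lemma 11** *For $0\le t<t_c$,*
$$\|K_t\|=O\Big(\frac1{t_c-t}\Big),\qquad|K_t|_1=O\Big(\frac{N^2\log^2N}{t_c-t}\Big).$$

**Proof:** The first bound is essentially the Kac–Ward norm estimate of Lis [10]. With $X=(I-\rho)^{-1}(I+\rho)$, we have
$$I-U_t=(I-\rho)(I-tXJ)(I-tJ)^{-1}.$$
At a vertex of degree $d\le4$, the eigenvalues of $\rho$ are the $d$th roots of $-1$. So $\|(I-\rho)^{-1}\|=O(1)$ and $\|X\|\le\cot(\pi/8)=1/t_c$. A Neumann series gives the first bound.

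Next,
$$(2I-U_t^2-U_t^{-2})K_t=(I-U_t^{-2})(I+U_t),$$
and the right side vanishes between darts more than a bounded distance apart. Identity (12) is local, so it holds in $G$ away from the curve. Hence the column $\psi=K_ta$ satisfies $\psi=\lambda P\psi$ at every dart whose distance from $a$ and from the curve exceeds $10$. Distances are measured between tails. Since $K_t^{\mathsf T}=I-K_t$, the rows have the same property.

Fix darts $a$ and $b$. Let $D(a)$ be one plus the distance from $a$ to the curve, and let $D(a,b)$ be one plus the distance from $a$ to $b$. Put $r_a=\min\{D(a),D(a,b)\}$.

We define an averaging vector $u_a$. If $r_a\le100$, let $u_a=a$. Otherwise choose a uniform integer radius in $[r_a/8,r_a/4]$. Translate $a$ by simple random walk until the time $\tau$ at which it leaves the disc of that radius, and let $u_a$ be the expectation of $\lambda^\tau$ times the final dart. A walk started at the center of a disc of radius $r$ exits at any given point with probability $O(1/r)$ [9, Lemma 1.7.4]. So the entries of $u_a$ are $O(r_a^{-2})$ and sum to at most $1$. In both cases $\|u_a\|=O(1/r_a)$.

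Define $r_b$ and $u_b$ in the same way. Optional stopping in each variable gives $K_t(b,a)=u_b^{\mathsf T}K_tu_a$. Therefore
$$|K_t(b,a)|\le C\,\|K_t\|\Big(\frac1{D(a)}+\frac1{D(a,b)}\Big)\Big(\frac1{D(b)}+\frac1{D(a,b)}\Big).$$
For $k\le N$ there are $O(Nk)$ darts within distance $k$ of the curve. Thus $\sum_a1/D(a)=O(N\log N)$. Also $\sum_b1/D(a,b)=O(N)$ and $\sum_b1/D(a,b)^2=O(\log N)$. Summing over $a$ and $b$ gives the second bound. □

**Theorem 12** *Let $G$ be the region bounded by a simple closed lattice curve of length $N$. After a single precomputation polynomial in $N$, one can produce independent exact samples, in $O(N^2\log^4N)$ expected operations each, of either of the following zero-field ferromagnetic Ising models:*

1. *the model on $G$ with free boundary, at any temperature at or above the critical one;*
2. *the model on the unit squares inside the curve with plus boundary, at any temperature at or below the critical one.*

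*When $N=O(\sqrt n)$, the cost per sample is $O(n\log^4n)$.*

**Proof:** Define $t_*$ as in Theorem 10. By Lemma 11, $\|K_t\|=O(n)$ on $[0,t_*]$. The resolvent identity then gives $|Q_t-Q_{t'}|_1=O(n^4|t-t'|)$ on this interval.

Precompute $Q_{t'}$ for every multiple $t'$ of $n^{-7}$ in $[0,t_*]$. Store the cumulative sums of the absolute values of its entries. Binary search gives a sampler of mass $|Q_{t'}|_1$ that takes $O(\log n)$ operations.

For general $t$, round down to a grid point $t'$ and write $Q_t=Q_{t'}+(Q_t-Q_{t'})$. Give each summand its own clock. Their superposition is a sampler for $Q_t$, so Theorem 7 applies.

The first clock has piecewise constant rate. Its rings are found by binary search in a precomputed table of the integrated rate. Since $|Q_{t'}|_1=O(|K_{t'}|_1)$, Lemma 11 bounds their expected number by $O(N^2\log^3N)$. Each costs $O(\log N)$ operations.

The second clock needs only a constant rate of order $n^{-3}$. When it rings, compute $Q_t$ from scratch in $O(n^3)$ operations and sample an entry of the difference. The expected total cost of this is $O(1)$. Plain moves cost $O(n\log n)$ in all.

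In the plane $\mu_t=\phi_p$, so a run gives exact random-cluster samples for $t\le t_*$. The rejection step of Theorem 10 extends this to $t\le t_c$. Assigning spins to clusters proves the first statement.

For the second, planar duality [5] turns a sample at parameter $x\le1$ into a sample at parameter $1/x$ on the dual graph. Give spin $+1$ to the cluster of the outer face, and independent fair spins to the other clusters. □

## References

[1] Vincent Beffara and Hugo Duminil-Copin. Smirnov's fermionic observable away from criticality. *The Annals of Probability*, 40:2667–2689, 2012.

[2] Dmitry Chelkak, David Cimasoni, and Adrien Kassel. Revisiting the combinatorics of the 2D Ising model. *Annales de l'Institut Henri Poincaré D*, 4:309–385, 2017.

[3] P. Di Francesco, H. Saleur, and J.-B. Zuber. Relations between the Coulomb gas picture and conformal invariance of two-dimensional critical models. *Journal of Statistical Physics*, 49:57–79, 1987.

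[4] Weiming Feng, Heng Guo, and Yiyao Zhang. An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models, 2026. arXiv:2609.26197.

[5] Geoffrey Grimmett. *The Random-Cluster Model*. Springer, 2006.

[6] Heng Guo and Mark Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *The Annals of Applied Probability*, 28:1292–1313, 2018.

[7] M. Kac and J. C. Ward. A combinatorial solution of the two-dimensional Ising model. *Physical Review*, 88:1332–1337, 1952.

[8] Bruria Kaufman. Crystal statistics. II. Partition function evaluated by spinor analysis. *Physical Review*, 76:1232–1243, 1949.

[9] Gregory F. Lawler. *Intersections of Random Walks*. Birkhäuser, 1991.

[10] Marcin Lis. Phase transition free regions in the Ising model via the Kac–Ward operator. *Communications in Mathematical Physics*, 331:1071–1086, 2014.

[11] Eyal Lubetzky and Allan Sly. Critical Ising on the square lattice mixes in polynomial time. *Communications in Mathematical Physics*, 313:815–836, 2012.

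[12] F. Merz and J. T. Chalker. Two-dimensional random-bond Ising model, free fermions, and the network model. *Physical Review B*, 65:054425, 2002.

[13] Marcin Mucha and Piotr Sankowski. Maximum matchings in planar graphs via Gaussian elimination. *Algorithmica*, 45:3–20, 2006.

[14] James G. Propp and David B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

[15] V. Riva and J. Cardy. Holomorphic parafermions in the Potts model and stochastic Loewner evolution. *Journal of Statistical Mechanics*, P12001, 2006.

[16] Stanislav Smirnov. Conformal invariance in random cluster models. I. Holomorphic fermions in the Ising model. *Annals of Mathematics*, 172:1435–1467, 2010.

[17] Mark Sweeny. Monte Carlo study of weighted percolation clusters relevant to the Potts models. *Physical Review B*, 27:4445–4455, 1983.

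[18] Robert E. Tarjan. *Data Structures and Network Algorithms*. SIAM, 1983.

[19] Creighton K. Thomas and A. Alan Middleton. Exact algorithm for sampling the two-dimensional Ising spin glass. *Physical Review E*, 80:046708, 2009.

[20] Suriyanarayanan Vaikuntanathan and Christopher Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. *Physical Review Letters*, 100:190601, 2008.

[21] Alastair J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3:253–256, 1977.

[22] David B. Wilson. Determinant algorithms for random planar structures. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 258–267, 1997.
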